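\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Fl}{\mathrm{Fl}}

\title{\LARGE \bf Lagrangian Reduction Can Destroy Differential Flatness:\\ Counting the States that Must Be Reconstructed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether differential flatness survives reduction by a symmetry group. The loss is measured by the least number of states that must be appended to the reduced system to make it locally flat. For a family of flat spring--mass systems indexed by a representation of the group, this number is the least dimension of an orbit of complete flags. The reduction is therefore flat exactly when the Lie algebra is triangularizable over the reals in that representation. For every compact Lie group, this gives a Lagrangian system that needs as many states as were removed. A second family, with no Lagrangian structure claimed, realizes the least orbit dimension of any nonempty invariant real algebraic set and attains the maximal loss for every connected Lie group. Flatness is understood on a dense open set, and the lower bounds cover smooth time-invariant flat outputs of every order. Finally, an idealized planar model of a perched aerial manipulator at zero angular momentum is flat, while its shape dynamics are nowhere flat.
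\end{abstract}

\section{INTRODUCTION}

A flying robot obeys the same equations wherever it is and whichever way it heads. Lagrangian reduction \cite{BKMM} uses this symmetry to remove position and heading from the model. Differential flatness \cite{FLMR,MMR} is a second simplification, which parametrizes all motions by free functions and their derivatives. It is natural to want both at once.

Wei, H\aa rderup and Burdick \cite{WHB} combined the two to prove that a multi-rotor with an arbitrary fully actuated arm is flat. Their proof does not stay in the fully reduced model. It replaces the advected gravity direction by Euler angles, and its flat output contains the yaw angle and the momentum in the inertial frame. One group coordinate is thus removed and then put back. For their vehicle this step can be avoided (Section \ref{sec:discussion}), but it raises a general question. \emph{If a system is flat, is its reduction flat? If not, how much of the discarded motion must be reconstructed?}

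This paper answers the first question negatively and determines the worst case in the second. For a flat system $\Sigma$ with symmetry group $H$, let $\varepsilon(\Sigma/H)$ be the least number of states, with arbitrary smooth dynamics driven by the reduced system $\Sigma/H$, that make it flat at some point. The reconstruction equation gives $\varepsilon(\Sigma/H)\le\dim H$. We prove three results.
\begin{itemize}
\item For sufficiently long spring--mass chains in a representation $V$, the number $\varepsilon$ is the least dimension of an orbit on the complete flags of $V$. For a faithful orthogonal representation, the reduction is Lagrangian and $\varepsilon=\dim H$ (Theorem \ref{thm:main}).
\item A planar perched aerial manipulator with massless links and linear elastic modes is flat at zero angular momentum, but its reduction by yaw is nowhere flat (Theorem \ref{thm:perched}).
\item Among general control systems, the flags can be replaced by any nonempty invariant real algebraic set in a representation (Theorem \ref{thm:universal}). Hence the bound $\dim H$ is attained for every connected Lie group, including $SE(3)$, and simultaneously for all its closed subgroups.
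\end{itemize}

Earlier work mostly uses symmetry to establish flatness. Martin, Murray and Rouchon \cite{MMR} raised the issue of flat outputs that respect a symmetry, and \cite{WKK} gives sufficient conditions for such outputs in free-flying robots. Linearizable quotients are studied in \cite{DTV,KV} and are used in \cite{CKV} to linearize the full system. A non-flat system with a flat quotient appears in \cite{DTV}. We treat the opposite direction, which is a differential analogue of Noether's problem on the rationality of fields of invariants \cite{Swan}.

The standard test for non-flatness, the ruled manifold criterion \cite{Sluis,Rouchon}, cannot help here. It holds for all systems that are linearizable by dynamic feedback, and these include the reductions of flat systems. Like that criterion, our argument follows Hilbert \cite{Hilbert} in isolating the highest derivative of a flat output. We show that its coefficient must solve a \emph{differential} equation, and we design the system so that this equation is the reconstruction equation.

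Section \ref{sec:systems} describes the mechanical systems. Section \ref{sec:prelim} recalls reduction, and Section \ref{sec:dynamics} puts the dynamics in a common form. Section \ref{sec:flat} proves the two mechanical theorems. Section \ref{sec:general} treats arbitrary groups and discusses the results.

\section{System Description}\label{sec:systems}

Let $G$ be a Lie group with a representation $\rho$ on $V=\R^n$, $n\ge2$. The same letter denotes the induced representations on $\wedge^2V$ and of the Lie algebra $\mathfrak g$.

\begin{definition}
The \textbf{elastic chain} $\Sigma_\rho$ consists of:
\begin{itemize}
\item A fully actuated base $g\in G$ with body velocity $\xi=g^{-1}\dot g$.
\item Unit masses $Y_0,\dots,Y_s\in V$ joined in series by linear springs, where $2s\ge n+3$.
\item Two discs $\theta_0,\theta_1\in\wedge^2V$ on a grounded torsion shaft.
\item An actuator that applies an arbitrary force $F\in V$ to $Y_0$ and the reaction torque $-Y_0\wedge F$ to $\theta_0$.
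\end{itemize}
Its Lagrangian is given by
\begin{align*}
2L={}&|\xi|^2+\sum_{i=0}^s|\dot Y_i|^2+|\dot\theta_0|^2+|\dot\theta_1|^2\\
&-\sum_{i=1}^{s}|Y_i-Y_{i-1}|^2-|\theta_0-\theta_1|^2-|\theta_1|^2 .
\end{align*}
\end{definition}

The group acts on $g$ by left translation and on $Y_i,\theta_j,F$ through $\rho$. The base serves to make this action free. The equations of motion are invariant for every $\rho$, and $L$ is invariant when $\rho$ is orthogonal.

Perching is named in \cite{WHB} as a next step for flatness-based control. Our second system is a simple model of it.

\begin{definition}
A \textbf{perched aerial manipulator} is the following system in a horizontal plane, with arbitrary positive masses, inertias and stiffnesses:
\begin{itemize}
\item The rotors are off. The base hangs from a frictionless vertical swivel at the origin and has yaw angle $\theta_0$.
\item The airframe has two torsional modes, modeled by coaxial discs with absolute angles $\theta_1,\theta_2$. Linear torsion springs join $\theta_0$ to $\theta_1$ and $\theta_1$ to $\theta_2$.
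\item An arm with two actuated revolute joints and massless links is mounted on the base and carries a point-mass gripper at $Y_0\in\R^2$. Singular arm configurations are excluded.
\item The payload consists of point masses $Y_1,Y_2,Y_3$, joined to the gripper in series by linear springs of zero rest length.
\item The conserved angular momentum about the swivel is zero.
\end{itemize}
\end{definition}

The yaw group $SO(2)$ rotates the whole mechanism. The reduced system is the \emph{shape dynamics} of the joint angles, the twists and the payload positions relative to the base.

\section{Lagrangian Reduction Preliminary}\label{sec:prelim}

All systems and maps are smooth and time-invariant. We identify a control system $\Sigma$, given by $\dot x=f(x,u)$, with its space of jets $(x,u,\dot u,\dots)$ \cite{FLMR}. A function on $\Sigma$ depends locally on finitely many coordinates, and $D$ denotes its derivative along trajectories. Two descriptions are identified if the variables of each are functions of finitely many derivatives of the variables of the other. A \emph{first integral} is a map $\Phi$ with $D\Phi=0$.

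A Lie group $G$ is a \emph{symmetry group} of $\Sigma$ if it acts on the pairs $(x,u)$, covers a free and proper action on $x$, and maps trajectories to trajectories. For a closed subgroup $H$, the functions on the \emph{reduced system} $\Sigma/H$ are the $H$-invariant functions on $\Sigma$. When the Lagrangian and the forces are invariant, $\Sigma/G$ consists of the momentum and shape equations of Lagrangian reduction \cite{BKMM}.

\begin{definition} (Extension)
An \emph{extension with $d$ states} of a system is obtained by appending an equation
\[
\dot w=h(x,u,\dots,u^{(l)},w),\qquad w\in\R^d,
\]
where $l$ is arbitrary and $h$ is defined on an open set.
\end{definition}

We use two standard facts.
\begin{itemize}
\item[(R1)] If $K\subset H$ are closed subgroups, then $\Sigma/K$ is locally an extension of $\Sigma/H$ with $\dim H/K$ states. The new states are coordinates on the fiber $H/K$, and their equation is the reconstruction equation.
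\item[(R2)] An extension $E$ of $\Sigma/H$ defines, by the same equation, an extension $P$ of $\Sigma$ with the same number of states. The group $H$ acts on $P$ and fixes $w$. The invariant functions on $P$ are the functions on $E$.
\end{itemize}
We call $P$ the \emph{lift} of $E$. For a nonempty invariant subset $M$ of a manifold on which $H$ acts, set
\[
\kappa(H,M)\triangleq\min_{m\in M}\dim(H\cdot m).
\]
The manifold of complete flags of $V$ is denoted by $\Fl(V)$.

\section{System Dynamics and Their Reduction}\label{sec:dynamics}

\subsection{The Spring Chain}
In both systems put $Y\triangleq Y_s$, where $s=3$ in the perched case. Solving the equations of the masses from the free end gives $Y_i=p_i(D)Y$, with real polynomials $p_i$ of degree $2(s-i)$. The equation of $Y_0$ then determines $F$. With masses $m_i>0$, the angular momentum of the chain is
\[
\Lambda(Y)\triangleq\sum_{i=0}^s m_i\,p_i(D)Y\wedge Dp_i(D)Y .
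\]
The spring torques cancel in pairs, so $D\Lambda=Y_0\wedge F$. We now bring the remaining equations to the form
\begin{equation}\label{eq:normal}
q(D)\zeta=\Lambda(Y),\qquad \zeta\in\wedge^2V,
\end{equation}
where $q$ is a monic real polynomial of degree $N\ge1$. In \eqref{eq:normal} the variable $Y$ is \emph{free}, meaning that the components of $Y,DY,\dots$ have independent differentials.

\subsection{The Elastic Chain}
The discs obey $\ddot\theta_1=\theta_0-2\theta_1$ and $\ddot\theta_0=\theta_1-\theta_0-D\Lambda$. Let $\zeta\triangleq\Lambda+\dot\theta_0+\dot\theta_1$. Then $\theta_1=-D\zeta$ and $\theta_0=(D^2+2)\theta_1$. Substituting these into the definition of $\zeta$ gives \eqref{eq:normal} with $q(D)=D^4+3D^2+1$. The steps are reversible, so $\Sigma_\rho$ is \eqref{eq:normal} together with $\dot g=g\xi$, where $\xi$ is free.

To reduce by a closed subgroup $K$, write locally $g=h\,\sigma(\eta)$. Here $h\in K$, $\eta$ are coordinates on $K\backslash G$, and $\sigma$ is a section. The reduced base is described by the free variables
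\begin{equation}\label{eq:base}
\eta,\qquad \omega\triangleq h^{-1}\dot h .
\end{equation}
The other reduced variables are $\hat Y=\rho(h)^{-1}Y$ and $\hat\zeta=\rho(h)^{-1}\zeta$. They satisfy \eqref{eq:normal} with $D$ replaced by $D+\rho(\omega)$.

\subsection{The Perched Aerial Manipulator}
The joint torques produce an arbitrary force $F$ on the gripper and the torque $-Y_0\wedge F$ on the base. The disc equations express $\theta_1$ and $\theta_0$ through $\theta_2$ by polynomials in $D$ of degrees $2$ and $4$. The base and discs therefore have angular momentum $Jq_0(D)\dot\theta_2$, with $J>0$ and $q_0$ monic of degree $4$. Zero total momentum reads
\begin{equation}\label{eq:perched}
q_0(D)(-J\dot\theta_2)=\Lambda(Y),
\end{equation}
and the derivative of \eqref{eq:perched} is the yaw equation of the base. Hence the system is locally \eqref{eq:normal} with $\zeta=-J\theta_2$ and $q(D)=Dq_0(D)$.

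\section{Differential Flatness}\label{sec:flat}

\begin{definition} (Flat System)
A system is \emph{flat at a point} if there are functions $y_1,\dots,y_m$, called a \emph{flat output}, whose derivatives $y_i^{(l)}$, $l\ge0$, form a coordinate system near that point. It is \emph{flat} if this holds on a dense open set, and \emph{nowhere flat} if it holds at no point.
\end{definition}

\begin{definition} (Exogenous Dimension)
The number $\varepsilon(\Sigma)$ is the least $d$ such that some extension of $\Sigma$ with $d$ states is flat at some point.
\end{definition}

Thus $\varepsilon(\Sigma)>0$ means that $\Sigma$ is nowhere flat. If $\Sigma$ is flat, then (R1) gives $\varepsilon(\Sigma/H)\le\dim H$.

\subsection{Three Lemmas}
The first lemma turns first integrals into lower bounds.

\begin{lemma}\label{lem:count}
Let $\Sigma$ be flat with symmetry group $H$. Let $E$ be an extension of $\Sigma/H$ with $d$ states and lift $P$. If an $H$-equivariant first integral $\Phi:P\to M$ exists over a nonempty open subset of $E$, then $d\ge\kappa(H,M)$.
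\end{lemma}

\begin{proof}
By equivariance, $\Phi$ has rank at least $\kappa(H,M)$ everywhere. Suppose that this number exceeds $d$. Work over an open set where $\Sigma$ has a flat output $y$, and choose components $\Phi_0,\dots,\Phi_d$ with independent differentials. On a smaller open set, some nowhere zero combination $\alpha=\sum a_i\,d\Phi_i$ has no $dw$ term. After shrinking again, $\alpha=\sum_{l\le k}\alpha_l\cdot dy^{(l)}$ with $\alpha_k\ne0$.

The $j$-th Lie derivative of $\alpha$ along $D$ has top term $\alpha_k\cdot dy^{(k+j)}$. These infinitely many forms are thus linearly independent. But $D\Phi_i=0$, so they all lie in the span of $d\Phi_0,\dots,d\Phi_d$, a contradiction.
\end{proof}

The second lemma produces flat outputs. It is the classical canonical form of a time-varying linear system \cite{Silverman}, with coefficients supplied by another system.

\begin{lemma}\label{lem:affine}
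Let a system $B$ be flat at a point. Add a free scalar $a$ and a state $\chi\in\R^\nu$ with
\[
D\chi=\cA\chi+\sum_{j=0}^l\beta_jD^ja+\gamma ,
\]
where $\cA,\beta_j,\gamma$ are functions on $B$. Along a trajectory of $B$ through the point, associate with each solution of $\dot\lambda=-\cA^T\lambda$ the function
\[
\ell_\lambda\triangleq\sum_j(-D)^j(\lambda^T\beta_j).
\]
Suppose that for a basis of solutions these functions have nonzero Wronskian at the point. Then the enlarged system is flat at all points above it.
\end{lemma}

\begin{proof}
Replacing $\chi$ by $\chi-\beta_lD^{l-1}a$ lowers $l$ by one. Repeating this gives $D\chi=\cA\chi+\beta a+\gamma$, with $\beta=\sum_j(\cA-D)^j\beta_j$. For any vector $b$ we have $D(\lambda^Tb)=-\lambda^T(\cA-D)b$. Hence $\ell_\lambda=\lambda^T\beta$, and the hypothesis says that the vectors $b_j=(\cA-D)^j\beta$, $0\le j<\nu$, are independent.

Define rows of functions on $B$ by $c_0b_j=\delta_{j,\nu-1}$ for $j<\nu$, and $c_{i+1}=Dc_i+c_i\cA$. The identity $c_{i+1}b_j=D(c_ib_j)+c_ib_{j+1}$ shows that $c_ib_j$ equals $0$ for $i+j<\nu-1$ and $1$ for $i+j=\nu-1$. So $c_0,\dots,c_{\nu-1}$ are independent. Up to functions on $B$, the function $y=c_0\chi$ satisfies $D^iy=c_i\chi$ for $i<\nu$, and $D^\nu y=c_\nu\chi+a$. Adjoining $y$ to a flat output of $B$ therefore gives a flat output.
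\end{proof}

The Wronskian condition is unchanged by invertible time-dependent affine changes of $\chi$ and of $a$. Such changes put the adjoint solutions in bijection and multiply all the $\ell_\lambda$ by one nonvanishing function.

The third lemma is the obstruction. Work in a box of flat coordinates and fix one component $y$ of the flat output. Write $\partial_l=\partial/\partial y^{(l)}$, so that
\begin{equation}\label{eq:comm}
\partial_lD=D\partial_l+\partial_{l-1},\qquad l\ge1 .
\end{equation}
A function has \emph{order at most $k$} if $\partial_l$ annihilates it for all $l>k$. Its dependence on the other components of the flat output is unrestricted.

For $k\ge0$ and $i\ge1$, give $y^{(k+i)}$ the weight $i$. Let $\cP^k_j$ be the polynomials of weight at most $j$ in these variables whose coefficients have order at most $k$. Then $D\cP_j^k\subset\cP^k_{j+1}$, and $\partial_{k+i}$ lowers the weight by $i$.

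For a vector of functions $A$, an \emph{admissible form} $Q(A)$ is a vector whose entries are linear combinations of
\[
A_aA_b\qquad\text{and}\qquad A_a\,DA_b-A_b\,DA_a ,
\]
with fixed coefficients in $\cP^k_0$.

\begin{lemma}\label{lem:key}
Let $q$ be monic of degree $N\ge3$, let $j\ge N-1$, and put $r=k+j$. Let the vector $A$ have entries in $\cP^k_j$, let the matrix $C$ have entries in $\cP_0^k$, and let $Q$ be admissible. Suppose that a vector of functions $\zeta$ satisfies
\begin{equation}\label{eq:key}
q(D+C)\zeta=Q(A)+R,
\end{equation}
where $R$ has order at most $r$ and $\partial_r^2R=0$. Then the leading coefficient $e\triangleq\partial_rA$ solves the differential equation $Q(e)=0$.
\end{lemma}

\begin{proof}
We apply the operator
\[
\Delta\triangleq\tfrac12\partial_r^2+\partial_{r+1}\partial_{r-1}
\]
to \eqref{eq:key}, starting with the left side.

The right side has order at most $r+1$. Put $k'=r+1-N\ge k$. If $\zeta$ had exact order $l>k'$, then \eqref{eq:comm} would give $\partial_{l+N}\,q(D+C)\zeta=\partial_l\zeta\not\equiv0$, although $l+N>r+1$. So $\zeta$ and $C$ have order at most $k'$, and the left side lies in $\cP_N^{k'}$. Relative to $k'$, the operator $\Delta$ lowers the weight by $2N-2>N$. It therefore annihilates the left side. It also annihilates $R$.

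It remains to compute $\Delta Q(A)$. Since $j\ge2$, the operators $\partial_{r-1},\partial_r,\partial_{r+1}$ annihilate $\cP_0^k$, and $\partial_r$ annihilates $\cP_1^k$. The entries of $e$ lie in $\cP^k_0$, and those of $f\triangleq\partial_{r-1}A$ lie in $\cP^k_1$. By \eqref{eq:comm},
\[
\partial_{r+1}DA=e,\qquad \partial_rDA=De+f .
\]
It follows that
\begin{align*}
\Delta(A_aA_b)&=e_ae_b,\\
\Delta(A_a\,DA_b)&=e_a\,De_b+(e_af_b+f_ae_b).
\end{align*}
The bracket is symmetric in $a$ and $b$, so it cancels in an admissible form. Hence $\Delta Q(A)=Q(e)$.
\end{proof}

\subsection{Main Theorem and Proof}

\begin{theorem}\label{thm:main}
The elastic chain $\Sigma_\rho$ is flat, and for every closed subgroup $H\subset G$,
\[
\varepsilon(\Sigma_\rho/H)=\kappa(H,\Fl(V)).
\]
The reduced system is flat if $\rho(\mathfrak h)$ is triangular in some real basis, and nowhere flat otherwise. If $\rho$ is faithful and orthogonal, then $\varepsilon(\Sigma_\rho/H)=\dim H$.
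\end{theorem}

Every compact Lie group has a faithful orthogonal representation, so the last statement applies to all such groups. The proof rests on two propositions.

\begin{proposition}\label{prop:upper}
Consider \eqref{eq:normal}, with any $N\ge1$, together with $\dot g=g\xi$. If a closed subgroup $K$ fixes a complete flag of $V$, then the reduction by $K$ is flat. In particular, \eqref{eq:normal} itself is flat.
\end{proposition}

\begin{proof}
Choose a basis in which $\rho(K)$ is lower triangular, and denote components by superscripts. Let $B_i$ consist of the variables \eqref{eq:base}, the components $\hat Y^1,\dots,\hat Y^i$, and the components $\hat\zeta^{\alpha\alpha'}$ with $\alpha<\alpha'\le i$. By triangularity, their equations involve no other variables. The system $B_1$ has only free variables, and $B_n$ is the reduced system.

We pass from $B_{i-1}$ to $B_i$ by Lemma \ref{lem:affine}. Take $a=\hat Y^i$, and let $\chi$ collect the $\hat\zeta^{\alpha i}$, $\alpha<i$, with their first $N-1$ derivatives. The new equations are affine in these unknowns, because each product in the $(\alpha,i)$ component of a wedge has one factor of index $\alpha$.

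Along a trajectory, the new unknowns differ from $Y^i$ and $\zeta^{\alpha i}$ by invertible affine changes. We may therefore test the Wronskian in the inertial frame. There the adjoint solutions correspond to tuples $(\lambda_\alpha)$ with $q(-D)\lambda_\alpha=0$, and
\[
\ell_\lambda=-\sum_{\alpha<i}\sum_{j=0}^s m_j\,p_j(-D)\big[D(\lambda_\alpha Y_j^\alpha)+\lambda_\alpha DY_j^\alpha\big],
\]
where $Y_j=p_j(D)Y$. For a basis normalized at the current time, the Wronskian is a polynomial in the derivatives of $Y^1,\dots,Y^{i-1}$. We show that this polynomial is not zero.

Take $Y^\alpha=e^{\mu_\alpha t}$. Over $\mathbb C$, a basis of adjoint solutions is given by the tuples with a single nonzero entry $\lambda_\alpha=t^le^{\tau t}$, where $-\tau$ is a root of $q$ of multiplicity greater than $l$. The corresponding $\ell_\lambda$ is $e^{(\mu_\alpha+\tau)t}$ times a polynomial of degree at most $l$. Its coefficient of $t^l$ is
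\[
-(2\mu_\alpha+\tau)\sum_jm_j\,p_j(\mu_\alpha)\,p_j(-\mu_\alpha-\tau).
\]
The term $j=0$ dominates for large $\mu_\alpha$, so this coefficient is nonzero. Choose the real numbers $\mu_\alpha$ large and far apart. Then the $\ell_\lambda$ are linearly independent analytic functions, and their Wronskian does not vanish identically.

Since $Y$ is free, the Wronskian is nonzero on a dense open set. Induction shows that $B_n$ is flat. The last statement is the case of the trivial group $G$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\Sigma$ have a symmetry group $H$ that acts linearly on $V$. Suppose that equivariant functions $Y$ and $\zeta$ on $\Sigma$ satisfy \eqref{eq:normal}, with $Y$ free, $N=4$ and $2s\ge n+3$. Let $E$ be an extension of $\Sigma/H$ that is flat at some point. Then, over a nonempty open subset of $E$, its lift has an equivariant first integral $P\to\Fl(V)$.
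\end{proposition}

\begin{proof}
We work in flat coordinates on $E$ and shrink the domain as needed. Suppose that we have an equivariant first integral $W$ whose values are subspaces of $V$ of codimension $n'\ge2$. Initially $W=0$. It suffices to construct another one that contains $W$ and has dimension one larger. Note that a subspace-valued map is a first integral exactly when its sections are closed under $D$.

\emph{Step 1: an equivariant frame.} The operator $D$ acts on sections of the bundle $V/W$ over $P$. Let $\bar Y$ be the image of $Y$. As $Y$ is free, the derivatives of $\bar Y$ span $V/W$ on a dense open set. If one derivative is a smooth combination of its predecessors on an open set, then so are all later ones. After shrinking, $\bar Y,\dots,D^{n'-1}\bar Y$ is therefore a frame. Write
\[
D^{n'}\bar Y=\sum_{i<n'}c_i\,D^i\bar Y .
\]
The frame is equivariant. Hence the components of any equivariant section are functions on $E$. This applies to $c=(c_i)$ and to the components $\bar\zeta$ of the image of $\zeta$ in $\wedge^2(V/W)$. On components, $D$ acts as $\nabla=D+C$, where $C$ is the companion matrix of $c$ or the matrix that it induces on $\wedge^2$.

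\emph{Step 2: $c$ is not constant on any open set.} Otherwise $Z=D^{n'}Y-\sum c_iD^iY$ and all its derivatives would lie in $W$. Then $\det(Z,\dots,D^{n-1}Z)=0$. For constant $c$, this determinant is a nonzero polynomial in the derivatives of $Y$, which contradicts the freeness of $Y$. So we can choose a component $y$ of the flat output and $k\ge0$ such that $c$ has order at most $k$ and, after shrinking, $\partial_kc$ vanishes nowhere.

\emph{Step 3: the leading coefficient.} Put $j=2s-n'\ge3$ and $r=k+j$. Let $A$ be the component vector of $p_0(D)\bar Y$. The components of $D^i\bar Y$ are constant for $i<n'$ and equal $\nabla^{i-n'}c$ for $i\ge n'$. Thus $A$ has entries in $\cP_j^k$, and $e=\partial_rA$ is a nonzero constant multiple of $\partial_kc$. Equation \eqref{eq:normal} gives
\[
q(\nabla)\bar\zeta=m_0\,A\wedge(DA+CA)+R .
\]
The first term on the right is admissible. The remainder $R$ comes from $p_1,\dots,p_s$ and involves at most $2s-1$ derivatives of $\bar Y$, so it has order at most $r-1$. Lemma \ref{lem:key} yields
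\[
e\wedge\nabla e=0 .
\]
The section $\sum e_iD^i\bar Y$ thus spans a line bundle that is closed under $D$. It is equivariant, because $e$ is a function on $E$. Its preimage in $V$ is the required subspace.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:upper} with trivial $K$ shows that $\Sigma_\rho$ is flat. Proposition \ref{prop:lower} and Lemma \ref{lem:count} give $\varepsilon(\Sigma_\rho/H)\ge\kappa(H,\Fl(V))$.

For the reverse inequality, let $K\subset H$ be the stabilizer of a flag whose orbit has least dimension. Then $\Sigma_\rho/K$ is flat by Proposition \ref{prop:upper}. By (R1), it is locally an extension of $\Sigma_\rho/H$ with $\kappa(H,\Fl(V))$ states.

This number vanishes exactly when $\rho(\mathfrak h)$ preserves a complete flag. In that case $\Sigma_\rho/K\to\Sigma_\rho/H$ is a surjective local isomorphism, so $\Sigma_\rho/H$ is flat. Finally, a skew-symmetric matrix that preserves a real complete flag has only real eigenvalues and hence vanishes. For faithful orthogonal $\rho$, all stabilizers are therefore discrete.
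\end{proof}

\subsection{Loss of Flatness in a Perched Aerial Manipulator}

\begin{theorem}\label{thm:perched}
The perched aerial manipulator of Section \ref{sec:systems} is flat. Its shape dynamics are nowhere flat and have exogenous dimension one.
\end{theorem}

\begin{proof}
The system is locally of the form \eqref{eq:normal}, so it is flat by Proposition \ref{prop:upper}. By (R1), the shape dynamics have $\varepsilon\le1$.

The function $-J\dot\theta_2$ is invariant under yaw, and $SO(2)$ acts trivially on $\wedge^2\R^2$. By \eqref{eq:perched}, Proposition \ref{prop:lower} applies to this function, with $q=q_0$, $n=2$ and $s=3$. Every orbit of $SO(2)$ on the lines of the plane has dimension one. Lemma \ref{lem:count} gives $\varepsilon\ge1$.
\end{proof}

\section{Arbitrary Symmetry Groups}\label{sec:general}

Theorem \ref{thm:main} detects no loss for a subgroup that acts triangularly. We now remove this limitation, at the price of leaving the Lagrangian class.

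\subsection{Realization Theorem and Proof}

\begin{theorem}\label{thm:universal}
Let $G$ be a Lie group of positive dimension with a finite-dimensional real representation $(V,\rho)$. Let $M\subset V$ be a nonempty invariant real algebraic set. There is a flat system $\Sigma_M$, consisting of $\dot g=g\xi$ and polynomial equations that do not involve $g$, such that
\[
\varepsilon(\Sigma_M/H)=\kappa(H,M)
\]
for every closed subgroup $H$ acting by left translation. When this number is zero, $\Sigma_M/H$ is flat.
\end{theorem}

\begin{proof}
Suppose that $M$ is defined by equations of degree at most $\delta$. The equivariant embedding $w\mapsto(w,w^{\otimes2},\dots,w^{\otimes\delta})$ preserves orbit dimensions, and the image of $M$ is defined by equations of degree at most two. So we may assume that $M=\{\varphi=0\}$ for a polynomial map $\varphi$ of degree at most two.

\emph{Construction.} Take free variables $Z=(Z_0,Z_1,Z_2,Z_3,Z_V)\in\R^4\times V$ and $v=(\xi,z)$, where the size of $z$ is fixed below. Let $Q$ stack the polynomials
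\begin{align*}
Q_1&=Z_1^2+Z_2^2-Z_0^2,\\
Q_2&=Z_1\dot Z_2-Z_2\dot Z_1-Z_3^2-|Z_V|^2-|v^{(3)}|^2,\\
Q_3&=Z_0\dot Z_V-\dot Z_0Z_V+Z_0\,\rho(\xi)Z_V,\\
Q_4&=Z_0^2\,\varphi(Z_V/Z_0).
\end{align*}
Let $z=(z_U,z_\zeta)$ have the size of $(Z,Q)$. Define $\Sigma_M$ by
\begin{equation}\label{eq:gadget}
\dot g=g\xi,\quad U^{(3)}=Z+Z_0z_U,\quad \zeta^{(3)}=Q+Z_0z_\zeta ,
\end{equation}
with inputs $v^{(3)}$ and $\dot Z$.

\emph{Upper bound.} Let a closed subgroup $K$ fix a point $w_0\in M$. We show that $\Sigma_M/K$ is flat. The function $w=\rho(g)^{-1}w_0$ is $K$-invariant, takes values in $M$, and satisfies $Dw=-\rho(\xi)w$.

Let $\xi_1$ be a component of $\xi$. Near any point with $\dot\xi_1\ne0$, choose a constant multiple $\vartheta$ of $\xi_1$ such that $\dot\vartheta>|w|^2$. Set
\[
e=\big(1,\ \cos\vartheta,\ \sin\vartheta,\ (\dot\vartheta-|w|^2)^{1/2},\ w\big).
\]
Write $Z=\bar Z+ae$, where $a=Z_0$ and $\bar Z_0=0$. The variables \eqref{eq:base}, $z$, and the remaining entries of $\bar Z$ are free, so they form a flat system $B$.

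By the choice of $e$, the terms of $Q_1,\dots,Q_4$ that are quadratic in $(a,\dot a)$ vanish. Hence
\[
(U,\zeta)^{(3)}=(z+\beta_0)a+\beta_1\dot a+\gamma,
\]
where $\beta_0,\beta_1,\gamma$ are functions on $B$, and $\beta_0,\beta_1$ do not involve $z$ or its derivatives. For a suitable basis, the functions $\ell_\lambda$ of Lemma \ref{lem:affine} are $t^iz_l$, $0\le i\le2$, plus terms independent of $z$. Their Wronskian is a polynomial in the derivatives of $z$. Its part of top degree is the Wronskian of the $t^iz_l$, which is nonzero for $z_l=e^{lt}$. So Lemma \ref{lem:affine} applies on a dense open set, and $\Sigma_M/K$ is flat.

Taking $K$ trivial shows that $\Sigma_M$ is flat. Now take $K$ to be the stabilizer in $H$ of a point whose orbit has least dimension. Then (R1) gives $\varepsilon\le\kappa(H,M)$, and it gives flatness of $\Sigma_M/H$ when $\kappa(H,M)=0$.

\emph{Lower bound.} Let an extension $E$ of $\Sigma_M/H$ be flat at some point. The variables $U,v,Z,\zeta$ are functions on $E$. Since $v$ is free, $(U,v)$ is not constant on any open set. Choose a component $y$ of the flat output and $k\ge0$ such that $(U,v)$ has order at most $k$ and, after shrinking, $\partial_k(U,v)$ vanishes nowhere. Since $z$ is free, we may also assume that the linear map $Z\mapsto Z+Z_0z_U$ is invertible.

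By \eqref{eq:gadget}, the vector $A=(Z,v^{(3)})$ then has entries in $\cP_3^k$, and
\[
\partial_{k+3}A=(e_0,e_1,e_2,e_3,e_V,e_v)
\]
vanishes nowhere. The form $Q$ is admissible in $A$. Apply Lemma \ref{lem:key} to the last equation of \eqref{eq:gadget}, with $N=j=3$, $C=0$ and $R=Z_0z_\zeta$. From $Q_1$ and $Q_2$ we get
\begin{gather*}
e_1^2+e_2^2=e_0^2,\\
e_1De_2-e_2De_1=e_3^2+|e_V|^2+|e_v|^2 .
\end{gather*}
If $e_0$ vanished identically, so would all the other entries. Thus $e_0\ne0$ on a nonempty open set. There $Q_3$ and $Q_4$ show that $w=e_V/e_0$ satisfies
\[
Dw=-\rho(\xi)w,\qquad \varphi(w)=0 .
\]
Therefore $\rho(g)w$ is an equivariant first integral on the lift of $E$, with values in $M$. By Lemma \ref{lem:count}, $E$ has at least $\kappa(H,M)$ states.
\end{proof}

\begin{corollary}
Every connected Lie group $G$ is a symmetry group of a flat system $\Sigma$ with $\varepsilon(\Sigma/H)=\dim H$ for every closed subgroup $H\subset G$.
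\end{corollary}

\begin{proof}
We may assume that $\dim G>0$. By Ado's theorem, $\mathfrak g$ has a faithful finite-dimensional real representation. It integrates to a representation $\rho$ of the universal cover $\tilde G$, with discrete kernel. Let $M$ be the set of pairs of square matrices $(S,T)$ with $ST=I$, with the action $(\rho(g)S,\,T\rho(g)^{-1})$. All stabilizers are discrete.

Apply Theorem \ref{thm:universal} to $\tilde G$. Equations \eqref{eq:gadget} involve only the representation of $\mathfrak g$, so they define a locally isomorphic system on $G$. Its reduction by $H$ is the reduction of the covering system by the preimage of $H$, which has dimension $\dim H$.
\end{proof}

\subsection{Results Discussion}\label{sec:discussion}

Reduction by stages can fail at the last stage only. Let the two-torus act on
\[
M=\{w\in\mathbb C^2: w_1w_2=0,\ |w|=1\}
\]
by rotating the two coordinates. Each circle factor has a fixed point, but every orbit of the torus has dimension one. By Theorem \ref{thm:universal}, reduction by either factor preserves flatness, while reduction by both destroys it.

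The free-flying vehicle of \cite{WHB} loses nothing. Theorem 1 there states that, away from its singularities, the inertial momentum $p_e$, the yaw $\psi$ and the joint angles $\eta$ form a flat output of the translation-reduced model. So does $(R_\psi^Tp_e,\psi,\eta)$, where $R_\psi$ is the yaw rotation. In these coordinates the yaw group only shifts $\psi$. Hence $(R_\psi^Tp_e,\dot\psi,\eta)$ is a flat output of the fully reduced model.

The same reasoning shows that the perched aerial manipulator has no symmetry-preserving flat output, even locally. Suppose that the yaw generator acted on a flat output $(y_1,y_2)$ through a vector field on the output space. This field cannot vanish identically, because the action is free. Straightening it to $\partial/\partial y_1$ would make $(\dot y_1,y_2)$ a flat output of the shape dynamics, contrary to Theorem \ref{thm:perched}. A search restricted to equivariant outputs can therefore miss a flat mechanism.

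All our reduced systems are linearizable by dynamic feedback near generic points. One integrates the reconstruction equation and applies the endogenous linearizing feedback of the full system \cite{FLMR}. With the definitions used here, those with $\varepsilon>0$ thus also rule out a general equivalence between dynamic linearizability and flatness (cf.\ \cite{Chetverikov}). The number $\varepsilon$ measures the gap.

\section{Conclusion}

Flatness does not pass to the reduced equations in general, and for every connected Lie group the loss can equal the dimension of the group. In both families studied here, the loss is exactly a least orbit dimension, because the leading coefficients of any flat parametrization solve the reconstruction equation. For compact groups the maximal loss already occurs with linear springs and an invariant Lagrangian.

Our flatness statements hold on dense open sets and make no claim at equilibria. We leave open whether the maximal loss occurs with an invariant Lagrangian for every noncompact group, and whether a free-flying aerial manipulator with massive links and passive modes can lose flatness under reduction.

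\begin{thebibliography}{99}

\bibitem{BKMM} A.~M. Bloch, P.~S. Krishnaprasad, J.~E. Marsden, and R.~M. Murray, ``Nonholonomic mechanical systems with symmetry,'' \emph{Arch. Rational Mech. Anal.}, vol.~136, pp.~21--99, 1996.

\bibitem{FLMR} M.~Fliess, J.~L\'evine, P.~Martin, and P.~Rouchon, ``A Lie--B\"acklund approach to equivalence and flatness of nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~44, no.~5, pp.~922--937, 1999.

\bibitem{MMR} P.~Martin, R.~M. Murray, and P.~Rouchon, ``Flat systems, equivalence and trajectory generation,'' technical report, 2003.

\bibitem{WHB} S.~X. Wei, P.~H\aa rderup, and J.~W. Burdick, ``Differential flatness and flatness inspired control of aerial manipulators based on Lagrangian reduction,'' arXiv:2111.01302, 2021.

\bibitem{WKK} J.~Welde, M.~D. Kvalheim, and V.~Kumar, ``The role of symmetry in constructing geometric flat outputs for free-flying robotic systems,'' arXiv:2209.11869, 2022.

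\bibitem{DTV} J.~De Don\'a, N.~Tehseen, and P.~J. Vassiliou, ``Symmetry reduction, contact geometry and nonlinear trajectory planning,'' arXiv:1510.05761, 2015.

\bibitem{KV} T.~J. Klotz and P.~J. Vassiliou, ``Quotients of invariant control systems,'' arXiv:2508.01038, 2025.

\bibitem{CKV} J.~N. Clelland, T.~J. Klotz, and P.~J. Vassiliou, ``Dynamic feedback linearization of control systems with symmetry,'' \emph{SIGMA}, vol.~20, paper 058, 2024.

\bibitem{Swan} R.~G. Swan, ``Invariant rational functions and a problem of Steenrod,'' \emph{Invent. Math.}, vol.~7, pp.~148--158, 1969.

\bibitem{Sluis} W.~M. Sluis, ``A necessary condition for dynamic feedback linearization,'' \emph{Systems Control Lett.}, vol.~21, pp.~277--283, 1993.

\bibitem{Rouchon} P.~Rouchon, ``Necessary condition and genericity of dynamic feedback linearization,'' \emph{J. Math. Systems Estim. Control}, vol.~4, 1994.

\bibitem{Hilbert} D.~Hilbert, ``\"Uber den Begriff der Klasse von Differentialgleichungen,'' \emph{Math. Ann.}, vol.~73, pp.~95--108, 1912.

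\bibitem{Silverman} L.~M. Silverman, ``Transformation of time-variable systems to canonical (phase-variable) form,'' \emph{IEEE Trans. Automat. Control}, vol.~11, pp.~300--303, 1966.

\bibitem{Chetverikov} V.~N. Chetverikov, ``Flatness of dynamically linearizable systems,'' \emph{Differ. Equ.}, vol.~40, no.~12, pp.~1747--1756, 2004.

\end{thebibliography}

\end{document}
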